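# Symmetric Formation Control by Modulating the Desired Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forced symmetric formation control reaches a symmetric shape over a flexible sensing graph by adding a potential that is evaluated in a common coordinate frame. This work asks whether that potential can be omitted. We keep the classical distance-based gradient law and only let its set-points, the desired squared distances, vary in time, in open loop and identically on each edge orbit. Suppose that a nontrivial point group acts freely on a connected graph with at least $d+1$ vertex orbits, and that the symmetric target in $\mathbb R^d$ satisfies a spanning condition that holds generically. For $d=2,3$, periodic set-points make an arbitrarily small symmetric oscillation through the target locally exponentially stable, up to isometries. If the edge orbits that are matchings already connect the graph, this holds for every $d\ge2$, and non-periodic set-points give exact convergence to the target shape from almost every initial condition. For a cyclic group, one cycle through the agents suffices. The agents need a common clock, but no common frame and no communication. The set-points are allowed to be large, fast and negative. Examples show that the conditions on the number of orbits, the dimension and the matchings cannot be dropped.

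## I. Introduction

A team of agents that must hold a shape should do so with few sensing links and little shared information. The distance-based gradient law needs no common frame, but its exponential stability rests on infinitesimal rigidity [1]. For $n$ agents this takes $2n-3$ edges in the plane and $3n-6$ in space.

Zelazo, Tanigawa and Schulze [2] showed that a target with symmetry group $\Gamma$ can be stabilized on a flexible graph, with at most $(1+1/|\Gamma|)n$ edges in the plane. Their controller contains a *symmetry-forcing potential*, which compares each agent with rotated or reflected images of its neighbors. To evaluate it, the agents must agree on the center, axis or mirrors of the symmetry, and every vertex orbit must induce a connected subgraph. Martinez and Zelazo [3] obtain regular polygons with $n-1$ edges, again about a common origin. More recently, planar shapes have been stabilized on trees without a common orientation, provided that neighbors exchange scalar messages [4], [5].

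A symmetric graph, however, already encodes its symmetry in its edge orbits. This suggests a question. *Can the symmetry be forced by the classical law alone, if the only freedom is to vary the desired distances in time, equally on all edges of an orbit?* Agents in the same orbit would then run the same program, and none would know where an axis or mirror lies. The difficulty is that such signals keep a symmetric formation symmetric, so they have no first-order effect on the asymmetric errors that they must remove.

We answer the question affirmatively for free actions on connected graphs with at least $d+1$ vertex orbits, and for targets satisfying a generic spanning condition.

- In the plane and in space, every such target can be locally stabilized by periodic set-points, up to an arbitrarily small symmetric oscillation (Theorem 2). No form of rigidity is assumed, and the vertex orbits need not induce connected subgraphs.
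- If the edge orbits that are matchings connect the graph, the same holds in all dimensions $d\geq2$. A single non-periodic signal then drives almost every initial condition exactly to the target shape (Theorem 3).
- For a group with $r$ generators, $n+(r-1)|\Gamma|$ edges suffice for both conclusions (Corollary 1).

The price is a common clock and signals designed off-line, for whose amplitude and frequency we give no bound.

The method belongs to vibrational control [6]. Suttner and Sun [7] used Lie brackets to stabilize infinitesimally rigid formations from distance measurements. Controllability through freely chosen edge weights is studied in [8], [9], [11], and for ensembles in [10]. Here the weights are tied together along orbits, and one signal must attract an open set of states. The main algebraic step is to determine the Lie algebra generated by the Laplacians of the edge orbits, for any finite group and at least three vertex orbits (Theorem 1). This algebra contains a positive semidefinite matrix that acts like the stress matrix of a prestress stable framework [12] or an affine formation [13], although the graph may have no self-stress.

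Section II fixes notation. Section III studies the orbit Laplacians. Section IV contains the control results and the examples that delimit them.

## II. Preliminaries from Rigidity Theory and Formation Control

### A. Frameworks

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph with $n$ vertices, and let $d\ge2$. A *configuration* is a matrix $p\in\mathbb R^{n\times d}$ with rows $p_u^T$. It is *centered* if $\mathbf 1^Tp=0$. We use the Frobenius norm for configurations and the operator norm for $n\times n$ matrices.

For an edge $e$ with incidence vector $b_e\in\mathbb R^n$, put $\ell_e(p)=\|p^Tb_e\|^2$. The rigidity matrix acts on velocities $v\in\mathbb R^{n\times d}$ by
$$R(p)v=\big(\langle p^Tb_e,\,v^Tb_e\rangle\big)_{e\in\mathcal E}.$$
A velocity is *trivial* if $v_u=Sp_u+c$ for all $u$, with $S$ skew-symmetric and $c\in\mathbb R^d$.

### B. The gradient law

For piecewise continuous set-points $\delta(t)\in\mathbb R^{\mathcal E}$, the closed loop is
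$$\dot p_u=\sum_{w:\,uw\in\mathcal E}\big(\|p_u-p_w\|^2-\delta_{uw}(t)\big)(p_w-p_u).\tag{1}$$
Equivalently, $\dot p=-\sum_e(\ell_e(p)-\delta_e)b_eb_e^Tp$. The system commutes with isometries of $\mathbb R^d$, so each agent can use its own frame. It preserves the centroid. Solutions exist for all $t\ge0$, because $\frac d{dt}\|p\|^2\le\frac12\sum_e\delta_e^2$.

### C. Standard tools

We use the following known results.

* **(F1)** If smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many forward or backward integral arcs of these fields (Chow–Rashevskii; see [15]).
* **(F2)** A bounded trajectory of a real analytic gradient flow converges to a critical point (Łojasiewicz; see [16]).
* **(F3)** Consider a $C^1$ self-map of a Euclidean space with everywhere invertible derivative. The points whose iterates converge to a fixed point having an eigenvalue of modulus greater than one form a null set [17].
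* **(F4)** An algebra of real matrices that contains the identity and is closed under transposition equals its double commutant.

## III. Symmetric Graphs and Their Orbit Laplacians

### A. Symmetric graphs and frameworks

Let $\Gamma$ be a group of automorphisms of $\mathcal G$ and let $\tau:\Gamma\to O(d)$ be a homomorphism. A configuration is *symmetric* if $p_{\gamma(u)}=\tau(\gamma)p_u$ for all $\gamma$ and $u$. The following is assumed throughout.

**Assumption 1.** The graph $\mathcal G$ is connected, $\Gamma$ is nontrivial and acts freely on $\mathcal V$, and $\tau$ is injective.

Let $m$ be the number of vertex orbits, and identify $\mathcal V$ with $\{1,\dots,m\}\times\Gamma$. As in [2], the edge orbits form the edge set $\mathcal E_0$ of the *quotient gain graph*. Its edge $((i,j);h)$, with *gain* $h$, stands for the edges $\{(i,\gamma),(j,\gamma h)\}$, $\gamma\in\Gamma$. We choose the identification so that a spanning tree of the quotient has identity gains. The gains then generate $\Gamma$.

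A symmetric configuration has the form $p_{(i,\gamma)}=\tau(\gamma)\bar p_i$. For $\xi\in\mathbb R^m$ we write $\bar p(\xi)=\sum_i\xi_i\bar p_i$.

**Definition 1.** The *matching subgraph* $\mathcal G^\circ$ is the spanning subgraph formed by the edge orbits that are matchings.

Thus $\mathcal G^\circ$ omits exactly the loops of the quotient whose gain satisfies $h^2\ne\mathrm{id}$. Let $H$ be the subgroup generated by the gains of the remaining edges. The components of $\mathcal G^\circ$ are the sets $\{1,\dots,m\}\times\gamma H$, so $\mathcal G^\circ$ is connected if and only if $H=\Gamma$.

**Example 1.** Let $\Gamma=\langle h\rangle$ have order $k\ge3$, and start from a path on $m\ge3$ vertices with identity gains. Adding the edge $((m,1);h)$ gives the cycle on $n$ vertices, for which $\mathcal G^\circ=\mathcal G$. Adding instead a loop of gain $h$ at every vertex gives a *stack of polygons*. Its vertex orbits induce connected subgraphs, as required in [2], while $\mathcal G^\circ$ consists of $k$ paths. It has $2n-k$ edges, too few for infinitesimal rigidity when $k\ge4$.

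### B. The Lie algebra of the orbit Laplacians

For $e\in\mathcal E_0$, the *orbit Laplacian* $L_e$ is the sum of $b_fb_f^T$ over the edges $f$ in the orbit $e$. Write $\mathbb R^{\mathcal V}=\mathbb R^m\otimes\mathbb R^\Gamma$, let $\mathbf e_i$ be the unit vectors of $\mathbb R^m$, and define $(r_h\varphi)(\gamma)=\varphi(\gamma h)$ on $\mathbb R^\Gamma$. For $e=((i,j);h)$,
$$L_e=(\mathbf e_i\mathbf e_i^T+\mathbf e_j\mathbf e_j^T)\otimes1-\mathbf e_i\mathbf e_j^T\otimes r_h-\mathbf e_j\mathbf e_i^T\otimes r_h^T,\tag{2}$$
except that the right side is halved for a loop with $h^2=\mathrm{id}$.

Let $A$ be the unital algebra generated by the $r_h$ for gains of non-loops and the $r_h+r_h^T$ for gains of loops. It is closed under transposition and contains $r_h$ for every $h\in H$.

Let $\pi$ be the orthogonal projector onto the constants in $\mathbb R^\Gamma$. The sum over all gains
$$\Delta=\sum_h(2-r_h-r_h^T)\in A$$
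is positive semidefinite, and its kernel consists of the constants. By interpolation, $1-\pi$ is an odd polynomial in $\Delta$. Hence $A=\mathbb R\pi\oplus J$, where $J=(1-\pi)A$.

Let $U=\mathbf 1_m^\perp\subset\mathbb R^m$, with orthogonal projector $\Pi$. For a subspace $U'$, let $\mathfrak{gl}(U')$ be the span of the $\xi\eta^T$ with $\xi,\eta\in U'$. All $L_e$ lie in the algebra
$$\mathcal A=\{Y\in\mathbb R^{m\times m}\otimes A:\ Y\mathbf 1=Y^T\mathbf 1=0\}=(\mathfrak{gl}(U)\otimes\pi)\oplus(\mathbb R^{m\times m}\otimes J).$$
We write $[\mathcal A,\mathcal A]$ for the span of its commutators.

**Theorem 1.** *Let $\mathfrak g$ be the Lie algebra generated by the orbit Laplacians. If $m\ge3$, then*
$$\mathfrak g=[\mathcal A,\mathcal A]+\operatorname{span}\{L_e:e\in\mathcal E_0\}.$$

*Proof.* The right side is a Lie algebra containing the generators, so it suffices to prove $[\mathcal A,\mathcal A]\subseteq\mathfrak g$. Since the generators are symmetric, $\mathfrak g$ is closed under transposition. Step 1 below is the known case without symmetry [8]. Step 2 reads off a coordinate algebra, as is done for root-graded Lie algebras [18].

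*Step 1: $\mathfrak{gl}(U)\otimes1\subseteq\mathfrak g$.* We suppress the factor $\otimes1$. Add the tree edges one at a time, keeping the subtree connected, and let $U'$ be the span of their vectors $\mathbf e_i-\mathbf e_j$. Suppose $\mathfrak{gl}(U')\subseteq\mathfrak g$, as is true for one edge.

Write the vector of the next edge as $\xi+\eta$, with $\xi\in U'$ and $\eta\perp U'$. Both parts are nonzero. The projector $\Pi'$ onto $U'$ lies in $\mathfrak g$. Hence $\mathfrak g$ contains the eigencomponents of $(\xi+\eta)(\xi+\eta)^T$ under $[\Pi',\cdot]$, which are $\xi\eta^T$, $\eta\xi^T$ and $\xi\xi^T+\eta\eta^T$. Bracketing the first two with $\mathfrak{gl}(U')$, we obtain $\mathfrak{gl}(U'+\mathbb R\eta)\subseteq\mathfrak g$.

*Step 2: the space $B=\{a\in J:\ \xi\mathbf 1_m^T\otimes a\in\mathfrak g\text{ for all }\xi\in U\}$ equals $J$.* The component of $L_e$ with eigenvalue $1$ under $[\Pi\otimes1,\cdot]$ is a positive multiple of
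$$\Pi\mathbf e_i\mathbf 1_m^T\otimes(1-r_h)+\Pi\mathbf e_j\mathbf 1_m^T\otimes(1-r_h^T).$$
Choose $l\notin\{i,j\}$, and bracket with $\xi(\mathbf e_i-\mathbf e_l)^T\otimes1$ and with $\xi(\mathbf e_j-\mathbf e_l)^T\otimes1$. This shows that $1-r_h$ and $1-r_h^T$ lie in $B$ for a non-loop, and that $2-r_h-r_h^T\in B$ for a loop. In particular, $\Delta\in B$.

Let $a,a',a''\in B$ and $\xi\in U$. Choose a unit vector $\eta\in U$ orthogonal to $\xi$. Then
$$[\xi\mathbf 1_m^T\otimes a,\ \mathbf 1_m\eta^T\otimes a'^T]=m\,\xi\eta^T\otimes aa'^T,\tag{3}$$
$$[\xi\eta^T\otimes aa'^T,\ \eta\mathbf 1_m^T\otimes a'']=\xi\mathbf 1_m^T\otimes aa'^Ta''.$$
Thus $aa'^Ta''\in B$. So $B$ contains the odd powers of $\Delta$, and hence the unit $1-\pi$ of $J$. Taking $a'=1-\pi$ shows that $B$ is a subalgebra. It contains the product of $1-\pi$ with each generator of $A$, so $B=J$.

*Step 3.* Take an orthonormal basis $\xi_1,\dots,\xi_m$ with $\xi_m$ parallel to $\mathbf 1_m$, and put $E_{kl}=\xi_k\xi_l^T$. By Step 2, transposition and (3), we have $E_{kl}\otimes J\subseteq\mathfrak g$ for $k\ne l$. Brackets of these give $E_{kk}\otimes aa'-E_{ll}\otimes a'a$ for all $a,a'\in J$. Subtracting the same expression for the pair $(a'a,1-\pi)$ gives $E_{kk}\otimes[a,a']$. These elements span all commutators in $\mathbb R^{m\times m}\otimes J$.

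Finally, if $E\in\mathfrak{gl}(U)$ has trace zero, then $E\otimes\pi=E\otimes1-E\otimes(1-\pi)\in\mathfrak g$. ∎

Let $\mathbf G$ be the connected matrix Lie group with Lie algebra $\mathfrak g$. Let $\mathbf K$ be its connected subgroup corresponding to the skew-symmetric elements of $\mathfrak g$. Both groups lie in $\mathbb R^{m\times m}\otimes A$, fix $\mathbf 1$ and preserve centered configurations.

They also preserve symmetric configurations. Indeed, put $\tau(\sum a_hr_h)=\sum a_h\tau(h)$. If $p$ is symmetric, then so is $q=(E\otimes a)p$, with
$$\bar q_i=\sum_jE_{ij}\,\tau(a)\bar p_j.\tag{4}$$

## IV. Symmetric Formation Control by Modulation

Let the target $p^\star$ be symmetric and affinely span $\mathbb R^d$. Its centroid is fixed by $\tau(\Gamma)$, so we may take $p^\star$ centered.

**Definition 2.** A *modulation* is a piecewise continuous signal $\delta(t)\in\mathbb R^{\mathcal E}$ that is constant on each edge orbit at every time. A $T$-periodic modulation *stabilizes* $p^\star$ if

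1. the solution $\hat p$ of (1) with $\hat p(0)=p^\star$ is $T$-periodic, and
2. there are $C,\lambda>0$ such that each solution starting sufficiently near $p^\star$ satisfies
$$\|p(t)-\iota\hat p(t)\|\le Ce^{-\lambda t}\|p(0)-p^\star\|\qquad(t\geq0)$$
for some isometry $\iota$ of $\mathbb R^d$.

The *ripple* is $\max_t\|\hat p(t)-p^\star\|$.

By uniqueness of solutions, $\hat p(t)$ is exactly symmetric at all times.

**Problem 1.** Find a periodic modulation that stabilizes $p^\star$ with arbitrarily small ripple. Find also a modulation under which $p(t)$ converges to a configuration congruent to $p^\star$.

**Remark 1.** Some ripple is in general unavoidable. If $\hat p\equiv p^\star$, then $\ell(p^\star)-\delta(t)$ is a symmetric self-stress. When the only such stress is zero, the set-points are constant, and a nontrivial infinitesimal motion prevents exponential stability.

**Assumption 2.** We have $m\ge d+1$, and the target points of each component of $\mathcal G^\circ$ affinely span $\mathbb R^d$.

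The spanning condition holds whenever $\bar p^\star_1,\dots,\bar p^\star_m$ affinely span $\mathbb R^d$, and hence for generic symmetric targets with $m\geq d+1$. It adds nothing when $\mathcal G^\circ$ is connected.

### A. Virtual potentials

We first describe potentials whose gradient flow a modulation can imitate. This subsection does not use Assumption 2. We work in the space of centered configurations. Put $\mathcal M=\{p^\star O:O\in O(d)\}$, and let $\mathcal N_\varrho$ be the closed $\varrho$-neighborhood of $\mathcal M$.

**Definition 3.** Let $K_1,\dots,K_N\in\mathbf K$, and let $X\in\mathfrak g$ be symmetric and positive semidefinite with $Xp^\star=0$. The associated *virtual potential* is
$$\Psi(x)=\frac1{4N}\sum_{s=1}^N\sum_{e\in\mathcal E}\big(\ell_e(K_sx)-\ell_e(K_sp^\star)\big)^2+\frac12\langle x,Xx\rangle.\tag{5}$$
It is *rigid* if every velocity $v$ satisfying
$$Xv=0,\qquad R(K_sp^\star)K_sv=0\quad(s=1,\dots,N)\tag{6}$$
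is trivial at $p^\star$.

**Proposition 1.** *Let $\Psi$ be a rigid virtual potential.*

*(i) The set $\mathcal M$ is asymptotically stable for $\dot x=-\nabla\Psi(x)$, and so has an open basin $\mathcal B$.*

*(ii) If $\operatorname{rank}X=n-d-1$, then after multiplying $X$ by a sufficiently large constant, the complement of $\mathcal B$ is a null set.*

*Proof.* (i) The Hessian at $p^\star$ is the quadratic form
$$\frac2N\sum_s\|R(K_sp^\star)K_sv\|^2+\langle v,Xv\rangle.$$
Its kernel is the tangent space of $\mathcal M$. By $O(d)$-invariance and compactness, there are $\lambda,\varrho>0$ such that
$$\langle v,\nabla^2\Psi(z+\theta v)v\rangle\ge2\lambda\|v\|^2\tag{7}$$
whenever $z\in\mathcal M$, $v$ is normal to $\mathcal M$ at $z$, $\|v\|\le\varrho$ and $0\le\theta\le1$. Hence the distance to $\mathcal M$ decreases exponentially in $\mathcal N_\varrho$.

(ii) We have $\Psi(x)=f(xx^T)$ with $f$ convex. Moreover $\nabla\Psi(x)=\Omega(x)x$, where
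$$\Omega(x)=2\nabla f(xx^T)=X+\frac1N\sum_{s,e}\big(\ell_e(K_sx)-\ell_e(K_sp^\star)\big)K_s^Tb_eb_e^TK_s.$$
Since $\ell_e\ge0$, the matrix $\Omega(x)-X$ is bounded below independently of $x$ and $X$. After scaling $X$, the form $\Omega(x)$ is therefore positive definite on the range of $X$ for every $x$. So $\Omega(x)$ always has at least $n-d-1$ positive eigenvalues.

Let $x$ be a critical point, and suppose first that $\Omega(x)\succeq0$. Convexity gives
$$0=\Psi(p^\star)\ge\Psi(x)+\tfrac12\operatorname{tr}\big(\Omega(x)(p^\star p^{\star T}-xx^T)\big)\ge\Psi(x),$$
so $\Psi(x)=0$. The kernel of $X$ is spanned by $\mathbf 1$ and the columns of $p^\star$, and hence $x=p^\star M$ for some $M$. Since the edge terms of $\Psi(x)$ vanish, $v=p^\star(MM^T-I)$ satisfies (6). The symmetric matrix $MM^T-I$ is then skew-symmetric, so $x\in\mathcal M$.

At any other critical point, $\Omega(x)$ has an eigenvector $w\perp\mathbf 1$ with negative eigenvalue. Its kernel then has dimension at most $d$. The kernel contains $\mathbf 1$ and the columns of $x$, so $\operatorname{rank}x<d$.

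We now use a standard argument from low-rank optimization [14]. Choose a unit vector $\zeta$ with $x\zeta=0$. Then $\Psi(x+tw\zeta^T)=f(xx^T+t^2ww^T)$ has second derivative $w^T\Omega(x)w<0$ at $t=0$. Thus the Hessian at $x$ has a negative eigenvalue.

Since $\mathcal G$ is connected, $\Psi$ is proper, and all trajectories converge by (F2). Applying (F3) to the time-one map finishes the proof. ∎

For $0<\epsilon\le\frac12$, let $\mathcal U_\epsilon$ be the component of the identity in the open subset $\{g:\|g-I\|<\epsilon\}$ of the Lie group $\mathbf G$.

**Proposition 2.** *Let $\Psi$ be a rigid virtual potential with all $K_s\in\mathcal U_\epsilon$. There are $\lambda,\varrho,C>0$, with $\mathcal N_\varrho\subset\mathcal B$, such that the following holds. For each compact $\mathcal C\subset\mathcal B$ and all sufficiently small $T$, some $T$-periodic modulation stabilizes $p^\star$ with ripple at most $\epsilon\|p^\star\|$. Its period map $\phi$ and its solutions satisfy:*

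*(a) for $x\in\mathcal N_\varrho$,*
$$\operatorname{dist}(\phi(x),\mathcal M)\le(1-\lambda T)\operatorname{dist}(x,\mathcal M),\qquad\|\phi(x)-x\|\le CT\operatorname{dist}(x,\mathcal M);$$

*(b) if $O\in O(d)$ and $\|p(0)-p^\star O\|\le1$, then $\|p(t)-\hat p(t)O\|\le3\|p(0)-p^\star O\|$ on $[0,T]$;*

*(c) some iterate of $\phi$ maps $\mathcal C$ into $\mathcal N_\varrho$.*

*Proof.* Consider the driftless system
$$\dot g=-\sum_{e\in\mathcal E_0}\omega_e(t)L_e\,g$$
on $\mathcal U_\epsilon$. By (F1) and a rescaling of time, piecewise constant inputs join any two points of $\mathcal U_\epsilon$, within $\mathcal U_\epsilon$, in any prescribed time.

For small $T$ we have $e^{-TX}\in\mathcal U_\epsilon$. On $[0,T]$, steer $g$ through
$$I\to K_1\to\dots\to K_N\to e^{-TX}.$$
Spend time $T^2$ on each transition, and divide the remaining time equally among rests at the $K_s$. For each edge $f$ in the orbit $e$, set
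$$\delta_f(t)=\ell_f(g(t)p^\star)-\omega_e(t),$$
and extend periodically. This is a modulation, because $g(t)p^\star$ is symmetric.

The substitution $p=g(t)q$ turns (1), on $[0,T]$, into
$$\dot q=-g^{-1}\sum_{f\in\mathcal E}\big(\ell_f(gq)-\ell_f(gp^\star)\big)b_fb_f^Tgq.\tag{8}$$
Every point of $\mathcal M$ is an equilibrium of (8). Hence $\hat p(t)=g(t)p^\star$ and $\hat p(T)=e^{-TX}p^\star=p^\star$. The ripple is at most $\epsilon\|p^\star\|$, and $\phi$ fixes $\mathcal M$ pointwise.

The inputs $\omega$ do not appear in (8). Its right side is a cubic polynomial in $q$ whose coefficients are bounded independently of $T$. Gronwall's inequality and $\|g\|\le\frac32$ give (b) for small $T$.

Since $K_s$ is orthogonal, during the rest at $K_s$ the system (8) is the gradient flow of $\frac14\sum_f(\ell_f(K_sq)-\ell_f(K_sp^\star))^2$. Integrate (8) and its variational equation over $[0,T]$, and multiply by $e^{-TX}$. This gives
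$$\phi(x)=x-T\nabla\Psi(x)+O(T^2),\qquad D\phi(x)=I-T\nabla^2\Psi(x)+O(T^2),\tag{9}$$
uniformly on compact sets.

Take $\lambda,\varrho$ from (7). Let $x\in\mathcal N_\varrho$, let $z$ be a nearest point of $\mathcal M$, and put $v=x-z$. Then $\phi(x)-z=\int_0^1D\phi(z+\theta v)v\,d\theta$. By (7) and (9),
$$\|\phi(x)-z\|^2\le\big(1-4\lambda T+O(T^2)\big)\|v\|^2,\qquad\|\phi(x)-x\|\le CT\|v\|,$$
with $C$ independent of $T$. This proves (a). Consequently $\phi^k(x)$ converges to a point of $\mathcal M$, with error at most $(C/\lambda)(1-\lambda T)^k\|v\|$. Together with (b), this proves stabilization.

Finally, the gradient flow carries the compact set $\mathcal C$ into $\mathcal N_{\varrho/2}$ in some finite time and keeps it there. By (9), $\phi$ is a consistent one-step approximation of that flow. Its iterates therefore follow the flow with error $O(T)$ on bounded time intervals, uniformly on $\mathcal C$. This proves (c). ∎

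### B. Existence of a rigid virtual potential

Assumption 2 is in force in this subsection, so Theorem 1 applies. Let $F=\tau(\pi)\mathbb R^d$ be the subspace fixed by $\tau(\Gamma)$. Then
$$\dim F\le d-1<\dim U.$$

Let $A'$ be the commutant of $A$ in $\operatorname{End}(\mathbb R^\Gamma)$. Let $W\subseteq\mathbb R^n$ be the span of $\mathbf 1$ and the columns of all matrices $(I_m\otimes\kappa)p^\star$ with $\kappa\in A'$. Any element of $\mathfrak g$ that annihilates $p^\star$ must annihilate $W$. We now find one that annihilates nothing else.

**Lemma 1.** *There is a symmetric positive semidefinite $X\in\mathfrak g$ with $\ker X=W$. If $\mathcal G^\circ$ is connected, then $\operatorname{rank}X=n-d-1$.*

*Proof.* Since $\pi\in A$, the algebra $A'$ preserves the constants. So $W$ is invariant under $I_m\otimes A'$, which is closed under transposition. The orthogonal projector $P$ onto $W^\perp$ therefore commutes with $I_m\otimes A'$. By (F4) and $P\mathbf 1=0$, we have $P\in\mathcal A$.

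The minimal central orthogonal projectors of $\mathcal A$ are $Z_0=\Pi\otimes\pi$ and $Z_j=I_m\otimes z_j$, where the $z_j$ are those of $J$. They sum to the unit of $\mathcal A$ and span the symmetric part of its center.

We claim that $PZ_j\ne0$ for all $j$.

* For $j\ne0$, use $m>d$ to choose $\xi\ne0$ with $\bar p^\star(\xi)=0$, and put $Y=\xi\xi^T\otimes z_j$.
* For $j=0$, choose a nonzero $\xi\in U$ with $\tau(\pi)\bar p^\star(\xi)=0$, and put $Y=\xi\xi^T\otimes\pi$.

In both cases $Y$ annihilates $\mathbf 1$ and, by (4), also $p^\star$. It commutes with $I_m\otimes A'$, so it annihilates $W$. Thus $0\ne Y=YZ_jP$, which proves the claim.

Let $L$ be the orbit Laplacian of a tree edge. Then $\operatorname{tr}(LZ_j)>0$ for all $j$. Define
$$X=\sum_j\frac{\operatorname{tr}(LZ_j)}{\operatorname{tr}(PZ_j)}\,PZ_j.$$
This matrix is positive semidefinite with kernel $W$.

The difference $X-L$ is symmetric and orthogonal to every $Z_j$ in the trace inner product. Hence it is orthogonal to the whole center of $\mathcal A$. The orthogonal complement of the center in $\mathcal A$ is $[\mathcal A,\mathcal A]$, because $\operatorname{tr}(Y^T[Y_1,Y_2])=\operatorname{tr}([Y^T,Y_1]Y_2)$. Theorem 1 now gives $X\in\mathfrak g$.

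If $\mathcal G^\circ$ is connected, then $A$ contains every $r_h$, and $A'$ is spanned by the left translations of $\Gamma$. These preserve the column space of the symmetric configuration $p^\star$. So $\dim W=d+1$. ∎

The velocities that $X$ does not detect will be controlled by the matrices $K_s$.

**Lemma 2.** *If $\xi\in\mathbb R^m$ is not a multiple of $\mathbf 1_m$, then the set $\{\bar q(\xi):q\in\mathbf Kp^\star\}$ has nonempty interior in $\mathbb R^d$.*

*Proof.* Put $\xi'=\Pi\xi\ne0$. By Theorem 1, $\mathbf K$ contains $O_1\otimes(1-\pi)+O_0\otimes\pi$ for all $O_0,O_1\in SO(m)$ with $O_0\mathbf 1_m=\mathbf 1_m$. The linear maps $\tau(1-\pi)\bar p^\star(\cdot)$ on $\mathbb R^m$ and $\tau(\pi)\bar p^\star(\cdot)$ on $U$ have nonzero kernels. We can therefore choose $K$ of this form so that $q=Kp^\star$ satisfies
$$\tau(1-\pi)\bar q(\xi)=0,\qquad\tau(\pi)\bar q(\xi')=0.\tag{10}$$
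We show that $K\mapsto\bar q(\xi)$ is a submersion at this point.

For $\eta\perp\xi$ and $a\in J$, the skew-symmetric matrix $\xi\eta^T\otimes a-\eta\xi^T\otimes a^T$ lies in $[\mathcal A,\mathcal A]$. By (4), it changes $\bar q(\xi)$ at the rate $\|\xi\|^2\tau(a)\bar q(\eta)$. By (10), these rates have the same span as the vectors $\tau(a)\bar p_i^\star$, $a\in J$. This span is $F^\perp$, by Assumption 2 and because $(1-\pi)r_h\in J$ for $h\in H$.

Similarly, for $\eta\in U$ with $\eta\perp\xi'$, the matrix $(\xi'\eta^T-\eta\xi'^T)\otimes\pi$ gives the rate $\|\xi'\|^2\tau(\pi)\bar q(\eta)$. By (10), these rates span $\tau(\pi)\bar p^\star(U)$. This space is $F$, since the projection of the target onto $F$ consists of the points $\tau(\pi)\bar p_i^\star$ and affinely spans $F$. ∎

**Lemma 3.** *Suppose that $d\le3$ or that $\mathcal G^\circ$ is connected. If the columns of $v$ lie in $W$ and $R(Kp^\star)Kv=0$ for all $K\in\mathbf K$, then $v$ is trivial.*

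*Proof.* After subtracting a translation, the definition of $W$ gives
$$v_{(i,\gamma)}=\Phi(\gamma)\bar p_i^\star,\qquad\Phi=\sum_\alpha M_\alpha\,(\kappa_\alpha\tau).$$
Here $M_\alpha\in\mathbb R^{d\times d}$, and $\kappa_\alpha\in A'$ acts entrywise on the matrix-valued function $\tau$. Put $S(\gamma)=\Phi(\gamma)\tau(\gamma)^T$.

For $h\in H$, the operator $r_h$ commutes with each $\kappa_\alpha$. So $\Phi(\gamma h)=\Phi(\gamma)\tau(h)$, that is,
$$S(\gamma h)=S(\gamma)\quad\text{for all }\gamma\in\Gamma.\tag{11}$$
Each $K\in\mathbf K$ commutes with $I_m\otimes A'$. Hence, with $q=Kp^\star$,
$$(Kv)_{(i,\gamma)}=S(\gamma)\tau(\gamma)\bar q_i.$$

For a tree edge $ij$, the hypothesis reads $\langle y,S(\gamma)y\rangle=0$, where $y=\tau(\gamma)(\bar q_i-\bar q_j)$. By Lemma 2 this holds on an open set of vectors $y$. So every $S(\gamma)$ is skew-symmetric.

It remains to prove (11) for all gains, since then $S$ is constant and $v$ is trivial. If $\mathcal G^\circ$ is connected, this is already done. Otherwise $d\le3$, and we must consider a loop at some vertex $i$ with gain $h$, where $h^2\ne\mathrm{id}$.

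Put $\Theta=S(\gamma)-S(\gamma h)$, $O=\tau(\gamma h\gamma^{-1})$ and $y=\tau(\gamma)\bar q_i$. The hypothesis for this loop reads
$$0=\langle y-Oy,\ S(\gamma)y-S(\gamma h)Oy\rangle=\langle y,\Theta Oy\rangle.$$
By Lemma 2, $\Theta O$ is skew-symmetric, which means $\Theta O=O^T\Theta$.

Suppose $\Theta\ne0$. Then $\Theta$ has rank two. Its kernel is $O$-invariant and has dimension at most one, so $O^2=I$ there. On the orthogonal plane, $O$ is a reflection or a rotation. A rotation commutes with $\Theta$ on this plane, and so equals its transpose. In either case $O^2=I$, contradicting the injectivity of $\tau$. Hence $\Theta=0$. ∎

### C. Stabilization and convergence

We can now solve Problem 1.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le\frac12$.*

*(i) If $d\le3$ or $\mathcal G^\circ$ is connected, then some periodic modulation stabilizes $p^\star$ with ripple at most $\epsilon\|p^\star\|$.*

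*(ii) If $\mathcal G^\circ$ is connected, there is an open set of configurations with null complement and with the following property. For each of its compact subsets, the modulation in (i) can be chosen so that every solution starting in that subset converges exponentially to an isometric image of $\hat p$.*

*Proof.* Take $X$ from Lemma 1. For fixed $v$, the map $K\mapsto R(Kp^\star)Kv$ is analytic on the connected group $\mathbf K$. If it vanishes on $\mathbf K\cap\mathcal U_\epsilon$, it vanishes everywhere. By Lemma 3, the linear equations
$$Xv=0,\qquad R(Kp^\star)Kv=0\quad(K\in\mathbf K\cap\mathcal U_\epsilon)$$
have only trivial velocities as solutions. Finitely many $K_1,\dots,K_N$ define the same solution space, and so give a rigid virtual potential. Proposition 2 yields (i).

If $\mathcal G^\circ$ is connected, then $\operatorname{rank}X=n-d-1$. Scale $X$ as in Proposition 1(ii), and take the set of configurations whose centered version lies in $\mathcal B$. Proposition 2 yields (ii). ∎

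Giving up periodicity removes the ripple and the restriction to compact sets.

**Theorem 3.** *Let Assumptions 1 and 2 hold. If $\mathcal G^\circ$ is connected, there is a modulation under which, for almost every initial condition, the solution of (1) converges to a configuration congruent to $p^\star$. If instead $d\le3$, there is a modulation with this conclusion for all initial conditions in a neighborhood of $p^\star$.*

*Proof.* We may restrict to centered configurations. For $j\ge1$, let $\Psi_j$ be the potential constructed in Theorem 2 for $\epsilon=2^{-j}$. Let $\mathcal B_j$ be its basin, and let $\lambda_j,\varrho_j,C_j$ be its constants from Proposition 2. Decrease the $\varrho_j$ so that they decrease to zero and $C_j\varrho_j/\lambda_j\le2^{-j}$.

The modulation is built in stages. In stage $j$, choose a compact set $\mathcal C_j$ with $\mathcal N_{\varrho_j}\subseteq\mathcal C_j\subset\mathcal B_j$, and apply the modulation that Proposition 2 gives for it. Run it for a whole number of periods, for at least one unit of time, and until $\mathcal C_j$ has been mapped into $\mathcal N_{\varrho_{j+1}}$. This is possible by (a) and (c).

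Suppose a solution starts some stage $j$ in $\mathcal C_j$. It then starts every later stage $l$ in $\mathcal N_{\varrho_l}$. By (a), its values at the ends of the periods of stage $l$ move a total distance of at most $2^{-l}$. These values therefore converge to some $p^\star O\in\mathcal M$. By (b), and since the ripples tend to zero, $p(t)\to p^\star O$. In particular this holds for all initial conditions in $\mathcal N_{\varrho_1}$, which proves the local statement.

Now let $\mathcal G^\circ$ be connected, and give the initial condition a nondegenerate Gaussian distribution on the centered configurations. The solution maps of (1) are diffeomorphisms onto their images. So the state at the start of stage $j$ has an absolutely continuous distribution, determined by the earlier stages. Since $\mathcal B_j$ has null complement, we can choose $\mathcal C_j$ with probability at least $1-1/j$. The initial conditions that miss $\mathcal C_j$ at every stage then form a null set. ∎

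**Corollary 1.** *Let a nontrivial point group $\Gamma$ with $r$ generators act freely on $n$ agents, with at least $d+1$ orbits. There is a $\Gamma$-symmetric graph with at most $n+(r-1)|\Gamma|$ edges on which Theorem 2 and the almost global part of Theorem 3 hold for every affinely spanning symmetric target. For a cyclic group it can be taken to be a cycle.*

*Proof.* Take as quotient a path on $m$ vertices with identity gains, together with one edge $((m,1);h)$ for each generator $h$. Then $\mathcal G^\circ=\mathcal G$ is connected and has at most $(m-1+r)|\Gamma|$ edges. ∎

One can always take $r\le2$ in the plane and $r\le3$ in space.

### D. Examples and limitations

**Example 2 (two orbits may fail).** Take a 4-cycle in the plane with half-turn symmetry, labeled cyclically, so that $p_3=-p_1$ and $p_4=-p_2$. On symmetric configurations, the sides $y=p_1-p_2$ and $z=p_1-p_4$ obey
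$$\dot y=-2(\|y\|^2-\delta_{12})y,\qquad\dot z=-2(\|z\|^2-\delta_{14})z.$$
The angle of the parallelogram is conserved under every modulation. Since $\mathcal G^\circ$ is connected, the bound $m\ge d+1$ is sharp for $d=2$.

**Example 3 (the global result needs its hypothesis).** Take a stack of polygons in the plane with a generic target. Theorem 2(i) applies. The map $(i,\gamma)\mapsto(i,\gamma^{-1})$ is an automorphism that preserves each edge orbit. It therefore maps solutions of (1) to solutions, under any modulation.

If almost every solution converged to the shape of $p^\star$, then almost every solution would also converge to the relabeled shape. The two are not congruent, because generically
$$\|\bar p_1^\star-\tau(h)\bar p_2^\star\|\ne\|\bar p_1^\star-\tau(h)^{-1}\bar p_2^\star\|.$$
So almost global convergence is impossible.

**Example 4 (dimension four).** Take the same graph with $m\ge5$. Let $\tau(h)$ be multiplication by $e^{2\pi\mathrm i/k}$ on $\mathbb C^2=\mathbb R^4$, and let the $\bar p_i^\star$ affinely span $\mathbb R^4$. Both assumptions hold. With $\sigma=2-2\cos(2\pi/k)$, the symmetric solutions of (1) satisfy
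$$\dot{\bar p}_i=\sum_{j:\,|j-i|=1}\big(\|\bar p_i-\bar p_j\|^2-\delta_{ij}\big)(\bar p_j-\bar p_i)-\sigma\big(\sigma\|\bar p_i\|^2-\delta_{ii}\big)\bar p_i.$$
Replacing every $\bar p_i$ by $O\bar p_i$, with $O\in O(4)$, thus turns a periodic solution through $p^\star$ into another periodic solution. The two formations are congruent only if $O$ commutes with $\tau(h)$. This fails for some $O$ arbitrarily close to $I$. Hence no periodic modulation stabilizes $p^\star$, and the restriction $d\le3$ is sharp.

**Example 5 (regular polygons).** Let $\mathcal G$ be a cycle of even length $n\ge6$, with target $p_l^\star=\chi^l\in\mathbb C$, where $\chi=e^{2\pi\mathrm i/n}$.

*Two alternating signals suffice.* Let $\Gamma$ be the rotation group of order $n/2$, with orbit Laplacians $L_1,L_2$. Here $m=2$, but a suitable $X$ can be written down directly. Put $L=L_1+L_2$ and $D=L_1-L_2$. The adjacency matrix $2I-L$ anticommutes with $D$, and $D^2+(2I-L)^2=4I$. With $c_1=\cos(2\pi/n)$, define
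$$X=L+\frac{[D,[D,L]]}{16c_1(1+c_1)}\in\mathfrak g.$$
On the Fourier mode with $c=\cos(2\pi j/n)$, its eigenvalue is
$$\frac{2(1-c)(c_1-c)(1+c_1+c)}{c_1(1+c_1)}.$$
So $X\succeq0$, $Xp^\star=0$ and $\operatorname{rank}X=n-3$. The edges have at least three directions, so every affine infinitesimal motion is trivial. The virtual potential with $N=1$ and $K_1=I$ is therefore rigid. Propositions 1 and 2 give both conclusions of Theorem 2.

*One common signal never suffices.* Now let $\Gamma$ be the rotation group of order $n$, and put $s_j=\sin(j\pi/n)$. Then $\hat p=\rho(t)p^\star$, where $\dot\rho=-4s_1^2\omega\rho$ and $\omega=4s_1^2\rho^2-\delta$. Periodicity forces $\int_0^T\omega\,dt=0$. The linearization of (1) preserves the velocities $v_l=\alpha\chi^{3l}+\beta\chi^{-l}$ with real $\alpha,\beta$. With $\nu=16s_1^2\rho^2$, it reads
$$\dot\alpha=-4s_3^2\omega\alpha-\nu s_3(s_3\alpha-s_1\beta),\qquad\dot\beta=-4s_1^2\omega\beta+\nu s_1(s_3\alpha-s_1\beta).$$
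The off-diagonal coefficients are positive. By Perron's theorem there is a positive solution that is multiplied by some $\Lambda>0$ in each period. Put $y=s_3\alpha/(s_1\beta)$. Integrating the derivative of $s_3^{-2}\log\alpha+s_1^{-2}\log\beta$ gives
$$(s_3^{-2}+s_1^{-2})\log\Lambda=\int_0^T\nu\,(y+y^{-1}-2)\,dt\ge0.$$
These velocities are orthogonal to the trivial ones, so $p^\star$ is not stabilized. Equality forces $y\equiv1$, and then $\omega\equiv0$ because $s_3>s_1$. Thus every uniform periodic oscillation of the polygon is exponentially unstable. This resembles the increase of principal eigenvalues under time dependence in [19].

## V. Concluding Remarks

In the plane and in space, for free actions on connected graphs with at least $d+1$ vertex orbits and generic symmetric targets, the symmetry-forcing potential can be replaced by a schedule of desired distances that is shared along edge orbits. Periodic schedules give local exponential stability up to a small symmetric oscillation. Non-periodic ones give exact convergence, almost globally when the matching subgraph is connected.

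The signals come from the Chow–Rashevskii theorem and have not been optimized, and those of Theorem 3 may grow without bound in amplitude and frequency. It remains open whether set-points that stay close to the target values suffice for local stabilization, and whether a single periodic signal can achieve almost global convergence. Graphs with at most $d$ vertex orbits, where Examples 2 and 5 show both outcomes, also remain to be classified.

## References

[1] L. Krick, M. E. Broucke and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, vol. 82, 2009.

[2] D. Zelazo, S. Tanigawa and B. Schulze, "Forced symmetric formation control," *IEEE Trans. Control Netw. Syst.*, vol. 12, 2025; arXiv:2403.02836.

[3] Z. Martinez and D. Zelazo, "Formation control via rotation symmetry constraints," arXiv:2510.00676.

[4] J. Zhao, Y. Wu and H. García de Marina, "Almost-global planar formation control on any connected graph without a common orientation," arXiv:2611.27595.

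[5] J. Bautista Villar, J. Zhao, N. Ryzhov Rando and H. García de Marina, "Planar formation control on trees is convex in lifted coordinates," arXiv:2612.21932.

[6] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[7] R. Suttner and Z. Sun, "Formation shape control based on distance measurements using Lie bracket approximations," arXiv:1803.01606.

[8] X. Chen and R. W. Brockett, "Centralized and decentralized formation control with controllable interaction laws," *Proc. IEEE Conf. Decision and Control*, 2014.

[9] X. Chen, M.-A. Belabbas and T. Başar, "Controllability of formations over time-varying graphs," arXiv:1412.6925.

[10] X. Chen, "Controllability of continuum ensemble of formation systems over directed graphs," arXiv:1805.11196.

[11] Z. Costello and M. Egerstedt, "From global linear computations to local interaction rules," arXiv:1311.5959.

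[12] R. Connelly and W. Whiteley, "Second-order rigidity and prestress stability for tensegrity frameworks," *SIAM J. Discrete Math.*, vol. 9, 1996.

[13] Z. Lin, L. Wang, Z. Chen, M. Fu and Z. Han, "Necessary and sufficient graphical conditions for affine formation control," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[14] M. Journée, F. Bach, P.-A. Absil and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM J. Optim.*, vol. 20, 2010.

[15] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[16] P.-A. Absil, R. Mahony and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.

[17] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

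[18] S. Berman and R. V. Moody, "Lie algebras graded by finite root systems and the intersection matrix algebras of Slodowy," *Invent. Math.*, vol. 108, 1992.

[19] V. Hutson, W. Shen and G. T. Vickers, "Estimates for the principal spectrum point for certain time-dependent parabolic operators," *Proc. Amer. Math. Soc.*, vol. 129, 2001.
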